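\documentclass[11pt,a4paper]{article}
\usepackage[vmargin=30mm,hmargin=33mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,framed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\renewcommand{\vec}[1]{\mathbf{#1}}

\begin{document}

\begin{flushleft}
{\LARGE \textbf{Synchronous 2-Counting with One Byzantine Node:
A Proof without Computer Search}\par}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}

Suppose that $n$ deterministic state machines share a clock pulse and can all
read each other's states. They start in arbitrary states, and one of them may be
Byzantine. The task of \emph{synchronous $2$-counting} is to make the correct
machines eventually alternate between $0$ and $1$ in unison. Dolev et al.\ showed
that $3$ states per machine suffice for $n \ge 4$, that $2$ states suffice for
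$n \ge 6$, and that $2$ states do not suffice for $n = 4$. Their algorithms are
lookup tables found with SAT solvers, and their impossibility proof is checked by
a program.

We prove all three statements by short arguments that can be checked by hand. The
three-state algorithm has three rules and the two-state algorithm has four. They
stabilise in $7$ and $6$ rounds, respectively, as the synthesised tables for four
and six nodes do. The impossibility proof counts the nodes that change state when
the network is evenly split.

\section{Introduction}\label{sec:intro}

\paragraph{Synchronous Counting.}

A common clock tells the nodes of a network when a round begins, but it does not
tell them whether the round is odd or even. A synchronous $2$-counter supplies
this bit. In each round, every node reads the states of all $n$ nodes and then
moves to one of its $s$ states. Whatever the initial states are, after $t$ rounds
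the nodes must all be in state $0$ or all be in state $1$, and from then on they
must alternate together.

\paragraph{Byzantine Fault Tolerance.}

Throughout this work at most $f = 1$ node is faulty. The faulty node may show any
state to any node, and it need not show the same state to all of them. This
defeats plain majority voting: if the faulty node holds the deciding vote, it can
keep the others divided forever.

\paragraph{State of the Art.}

Dolev, Heljanko, J\"arvisalo, Korhonen, Lenzen, Rybicki, Suomela, and
Wieringa~\cite{dolev16,dolev13} discovered that very few states are needed to
tolerate one fault. Their result rests on three computer-generated objects: a
table with $81$ entries for $n=4$ and $s=3$, a table with $384$ entries for $n=6$
and $s=2$, and a certificate of impossibility for $n=4$ and $s=2$. The tables are
verified by enumerating configurations and their successors, and the certificate
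comes with a verification program. We know of no later proof that avoids these
computations.

\paragraph{Contributions.}

We give a direct proof of their main result, including the stabilisation times of
the two tables.

\begin{theorem}[Dolev et al.~\cite{dolev16}]\label{thm:main}
Consider deterministic synchronous $2$-counting in a complete network of $n$
nodes, at most one of which is Byzantine.
\begin{enumerate}[label=(\alph*),noitemsep]
  \item For every $n \ge 4$, some algorithm with $3$ states stabilises in time $7$.
  \item For every $n \ge 6$, some algorithm with $2$ states stabilises in time $6$.
  \item For $n = 4$, no algorithm with $2$ states stabilises.
\end{enumerate}
\end{theorem}

Each part has one main idea.
\begin{itemize}
  \item For (a), we place four nodes on a ring and ask whether two neighbours are
  both in state $1$. The faulty node cannot affect the answer when the node
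  opposite to it is in state $1$. The third state serves to bring this about.
  \item For (b), three nodes vote by majority, and the other three reset the vote
  if it stays divided.
  \item For (c), we show that exactly two nodes must change state when the
  network is split two against two. Together with a parity argument, this
  determines the algorithm on all such splits, and that algorithm fails.
\end{itemize}

\paragraph{Structure.}

We review earlier work in Section~\ref{sec:related} and fix the model in
Section~\ref{sec:model}. Sections~\ref{sec:proj} and~\ref{sec:more} reduce the
positive results to four and six nodes, exactly one of which is faulty.
Sections~\ref{sec:four}, \ref{sec:six}, and~\ref{sec:lower} prove the three parts
of Theorem~\ref{thm:main}. No external result is used in the proofs.

\section{Related Work}\label{sec:related}

\paragraph{Counting with Many Faults.}

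Randomised counters were given by Dolev and Welch~\cite{welch04} and by Ben-Or et
al.~\cite{benor08}. Dolev and Hoch~\cite{hoch07} built deterministic counters
from consensus. Lenzen et al.~\cite{lenzen17} reduced the number of states by a
recursive construction, and Lenzen and Loss~\cite{loss26} obtained a
stabilisation time linear in the number of faults that actually occur. These
general constructions do not give deterministic counters with two or three
states.

\paragraph{Computer-Designed Algorithms.}

Both of our algorithms grew out of the tables in~\cite[Appendix~A]{dolev16}. Our
four-node algorithm agrees with the first table on the sixteen inputs that contain
no~$2$. We treat state $2$ differently, which shortens both the description and
the analysis. In the second table, two nodes behave roughly as a reset line and
three others roughly as a majority vote. This suggested the roles in our six-node
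algorithm, whose rules differ from the table.

The model, the use of longest walks in projection graphs, and the method of adding
nodes without losing a round are also due to Dolev et al.~\cite{dolev16}.
Sections~\ref{sec:model}--\ref{sec:more} present what we need of this material,
with proofs. Our contribution is in Sections~\ref{sec:four}--\ref{sec:lower}.

\section{Problem Formulation}\label{sec:model}

\paragraph{Algorithms.}

Write $[k] = \{0,\dots,k-1\}$. An algorithm $\vec A$ with $n$ nodes and $s$ states
consists of functions $A_i \colon [s]^n \to [s]$ for $i \in [n]$. A vector
$\vec u \in [s]^n$ is a \emph{view}. When node $i$ sees $\vec u$, it moves to
state $A_i(\vec u)$.

\paragraph{Executions.}

Fix a set $F \subseteq [n]$ of faulty nodes with $|F| \le 1$, and call the other
nodes \emph{correct}. A \emph{configuration} $\vec x$ assigns a state to each
correct node. A \emph{view of $\vec x$} is a view that agrees with $\vec x$ at
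every correct node. A configuration $\vec x'$ is a \emph{successor} of $\vec x$ if
for each correct node $i$ there is a view $\vec u$ of $\vec x$, possibly depending
on $i$, with $A_i(\vec u) = x'_i$. An \emph{execution} is a sequence
$\vec x^0, \vec x^1, \dots$ of configurations in which each $\vec x^{r+1}$ is a
successor of $\vec x^r$.

\paragraph{Stabilisation.}

Let $\vec 0_F$ and $\vec 1_F$ be the configurations in which all correct nodes are
in state $0$ and in state $1$, respectively. We call these two configurations
\emph{good}. The algorithm \emph{stabilises in time $t$} if, for every $F$, every
execution alternates between the two good configurations from $\vec x^t$ onwards.

\section{Projection Graphs}\label{sec:proj}

The \emph{projection graph} for $F$ has an edge from each configuration to each of
its successors, so its infinite walks are the executions.

\begin{lemma}\label{lem:check}
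Let $n \ge 3$. An algorithm stabilises in time $t$ if and only if the following
hold whenever $|F| = 1$.
\begin{itemize}[noitemsep]
  \item \emph{Closure:} each good configuration has the other as its only successor.
  \item \emph{Convergence:} every execution reaches a good configuration within
  $t$ rounds.
\end{itemize}
\end{lemma}

\begin{proof}
Stabilisation clearly implies convergence. It implies closure because both good
configurations occur after time $t$, and an execution may continue with any
successor. Conversely, the two properties give stabilisation for $|F|=1$. A
fault-free execution becomes an execution for $F=\{k\}$ when we ignore node $k$.
Taking $k=0$ and $k=1$ shows that all nodes alternate in step with node $2$ from
time $t$ onwards.
\end{proof}

To prove convergence we will cover the configurations by cases numbered
$1,\dots,t$. For a configuration in case $r$ that is in no earlier case, we show
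that each successor is good or lies in an earlier case. By induction, every
execution that starts in case $r$ reaches a good configuration within $r$ rounds.

\section{Increasing the Number of Nodes}\label{sec:more}

As in~\cite{dolev16}, additional nodes can predict the next state of the original
ones.

\begin{lemma}\label{lem:more}
If an algorithm with $n \ge 3$ nodes and $s$ states stabilises in time $t \ge 1$,
then so does some algorithm with $N$ nodes and $s$ states, for every $N \ge n$.
\end{lemma}

\begin{proof}
The first $n$ nodes run the given algorithm $\vec A$ and ignore the rest. Each new
node evaluates $A_0$, $A_1$, and $A_2$ on the first $n$ entries of its own view.
It moves to the majority value, or to $0$ if there is none.

Let $\vec x^0, \vec x^1, \dots$ be the execution of the first $n$ nodes, and let
$r \ge t$. All successors of $\vec x^{r-1}$ are good. They also form a Cartesian
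product, with one factor for each correct node. If both good configurations were
successors, a mixture of them would be one too, so $\vec x^r$ is the only
successor. Thus for each correct $i \in [n]$, the function $A_i$ takes the value
$x^r_i$ on every view of $\vec x^{r-1}$. At least two of the nodes $0,1,2$ are
correct, so every correct new node is in the common state at time~$r$.
\end{proof}

\section{A Three-State Algorithm}\label{sec:four}

Place the nodes $0,1,2,3$ on a ring, with indices taken modulo $4$. A view
$\vec u$ \emph{has a pair} if $u_j = u_{j+1} = 1$ for some $j$. Node $i$ applies
the first rule that fits its view.

\begin{framed}
\begin{enumerate}[label=R\arabic*.,noitemsep,topsep=0pt]
  \item If $u_i = 2$, or if $\vec u$ has no pair, move to $1$.
  \item If $(u_i,u_{i+1},u_{i+2},u_{i+3})$ is $(0,1,1,0)$ or $(0,1,1,1)$, move to $2$.
  \item Otherwise, move to $0$.
\end{enumerate}
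\end{framed}

\begin{lemma}\label{lem:four}
This four-node algorithm stabilises in time $7$.
\end{lemma}

\begin{proof}
The rules are invariant under rotation, so we may assume that node $0$ is faulty.
Write a configuration as $abc$, listing the states of nodes $1,2,3$, and call it
\emph{binary} if it contains no $2$. If node $0$ shows the state $z$, the view has
a pair exactly when
\[
  (z = 1 \text{ or } b = 1) \quad\text{and}\quad (a = 1 \text{ or } c = 1).
\]
In $000$ all correct nodes apply R1, and in $111$ they all apply R3. This is
closure. Since R2 never applies to a view that contains a $2$, we also have:
\begin{equation}\label{eq:two}
\begin{gathered}
  \text{every successor of a non-binary configuration is binary,}\\
  \text{and has a $1$ in place of each $2$.}
\end{gathered}
\end{equation}
Convergence follows from these cases.
\begin{enumerate}
  \item \emph{$a \ne 1$ and $c \ne 1$.} No view has a pair, so the successor is
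  $111$.
  \item \emph{Binary with $b = 1$.} Outside case 1, every view has a pair, so no
  correct node moves to $1$. This leads to case 1.
  \item \emph{$b = 2$.} By \eqref{eq:two}, this leads to case 2.
  \item \emph{$001$ and $101$.} Nodes $1$ and $3$ cannot apply R2. Node $2$ moves
  to $2$ if it is shown $z=1$, and to $1$ otherwise. This leads to case 2 or 3.
  \item \emph{$c = 2$.} By \eqref{eq:two}, the successor is binary with $c=1$, so
  it is in case 2 or 4.
  \item \emph{$100$.} Nodes $1$ and $2$ cannot apply R2. Node $3$ moves to $2$ if
  it is shown $z=1$, and to $1$ otherwise. This leads to case 2, 4, or 5.
  \item \emph{All other configurations.} Cases 1, 2, 4, and 6 contain all binary
  configurations, so by \eqref{eq:two} the successor is in one of them. \qedhere
\end{enumerate}
\end{proof}

Lemmas~\ref{lem:more} and~\ref{lem:four} prove Theorem~\ref{thm:main}(a).

\section{A Two-State Algorithm}\label{sec:six}

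We divide six nodes into three \emph{voters}, two \emph{gates}, and one \emph{bias
node}. From its view, including its own entry, each node computes
\begin{itemize}[noitemsep]
  \item $v$ = the number of voters in state $1$,
  \item $w$ = the number of gates in state $1$,
  \item $y$ = the state of the bias node.
\end{itemize}
A node that \emph{fires} moves to state $0$. A node that does not fire moves to
state $1$.

\begin{framed}
\begin{itemize}[noitemsep,topsep=0pt]
  \item A voter fires iff $v \ge 2$ and $w \ge 1$.
  \item The bias node fires iff $v + y \ge 3$.
  \item A gate in state $1$ fires iff $v + y \ge 2$.
  \item A gate in state $0$ fires iff $w = y = 1$ and $v \in \{1,2\}$.
\end{itemize}
\end{framed}

The voters thus complement their own majority, except that $w=0$ resets them all
to $1$. If a faulty voter keeps the other two divided, the bias node and the gates
produce a reset. A faulty gate can fake a reset, but only while the correct gate
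is in state $0$.

\begin{lemma}\label{lem:six}
This six-node algorithm stabilises in time $6$.
\end{lemma}

\begin{proof}
The rules show that
\begin{equation}\label{eq:quiet}
  \text{no node fires if $v+y \le 1$, and no voter or gate fires if $w=0$.}
\end{equation}
Every view of $\vec 0_F$ has $v+y \le 1$, so no correct node fires. Every view of
$\vec 1_F$ has $v \ge 2$, $w \ge 1$, and $v+y \ge 3$, so all correct nodes fire.
This is closure. For convergence, we consider the three possible roles of the
faulty node.

\medskip\noindent\textbf{The bias node is faulty.}
All correct nodes see the same $v$ and $w$.
\begin{enumerate}
  \item \emph{$v=0$ or $w=0$.} By \eqref{eq:quiet}, the successor is $\vec 1_F$.
  \item \emph{$v \ge 2$.} Outside case 1, the voters fire. This leads to case 1.
  \item \emph{$v=1$.} No voter fires. This leads to case 2.
\end{enumerate}

\noindent\textbf{A gate is faulty.}
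All correct nodes see the same $v$ and $y$. Let $g$ be the state of the correct
gate.
\begin{enumerate}
  \item \emph{$v+y \le 1$.} By \eqref{eq:quiet}, the successor is $\vec 1_F$.
  \item \emph{$v \ge 2$ and $g=1$.} The voters fire. This leads to case 1.
  \item \emph{$v=3$ and $g=0$.} The bias node fires and the gate does not. The
  successor has $y=0$ and $g=1$, so it is in case 1 or 2.
  \item \emph{$v=y=1$.} No voter fires. This leads to case 2 or 3.
\end{enumerate}
Only the configurations with $v=2$ and $g=0$ remain.
\begin{enumerate}[start=5]
  \item \emph{$v=2$, $g=0$, and $y=0$.} The gate does not fire. The successor has
  $g=1$, so it is in one of the cases 1--4.
  \item \emph{$v=2$, $g=0$, and $y=1$.} The bias node fires. The successor has
  $y=0$, so it is in one of the cases 1--5.
\end{enumerate}

\noindent\textbf{A voter is faulty.}
All correct nodes see the same $w$ and $y$. Let $m \in \{0,1,2\}$ be the number of
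correct voters in state $1$, so that each node sees $v=m$ or $v=m+1$.
\begin{enumerate}
  \item \emph{$m=0$, and at least one of $w,y$ is $0$.} As $v \le 1$, the bias
  node does not fire. By \eqref{eq:quiet}, neither do the others, so the successor
  is $\vec 1_F$.
  \item \emph{$m=2$ and $w+y \ge 2$.} The correct voters fire. If $y=1$, the bias
  node fires. Otherwise $w=2$ and both gates fire. This leads to case 1.
  \item \emph{$w=0$.} By \eqref{eq:quiet}, the successor has $m=w=2$, so it is in
  case 2.
  \item \emph{$y=1$.} Outside cases 2 and 3 we have $w \ge 1$ and $m \le 1$. If
  $m=1$, each gate sees $v \in \{1,2\}$ and fires, whatever its state. This leads
  to case 3. If $m=0$, neither the correct voters nor the bias node fire. This
  leads to case 2 or 3.
  \item \emph{$y=0$.} Outside cases 1 and 3 we have $m \ge 1$ and $w \ge 1$. If
  $m=1$, the bias node does not fire, which leads to case 4. If $m=2$, the correct
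  voters fire, which leads to case 1 or 4. \qedhere
\end{enumerate}
\end{proof}

Lemmas~\ref{lem:more} and~\ref{lem:six} prove Theorem~\ref{thm:main}(b).

\section{A Lower Bound for Four Nodes}\label{sec:lower}

It remains to prove Theorem~\ref{thm:main}(c).

\begin{lemma}\label{lem:lower}
No algorithm with four nodes and two states stabilises.
\end{lemma}

\begin{proof}
Suppose that $\vec A$ stabilises. For $\vec u \in \{0,1\}^4$, let $\bar{\vec u}$
be its bitwise complement, let
$\vec A(\vec u) = (A_0(\vec u),\dots,A_3(\vec u))$, and let
\[
  \Phi(\vec u) = \{\, i : A_i(\vec u) \ne u_i \,\}
\]
be the set of nodes that \emph{flip} on $\vec u$. By closure, if three entries of
$\vec u$ are equal, then these three nodes flip. Moreover,
\begin{equation}\label{eq:flip}
  |\Phi(\vec u)| \ge 2 \quad\text{for every } \vec u.
\end{equation}
Indeed, if $\Phi(\vec u) \subseteq \{k\}$, then a faulty node $k$ that always
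shows $u_k$ produces a constant execution.

\medskip\noindent\emph{Step 1: on an even split, exactly two nodes flip.}
Call $\vec u$ \emph{balanced} if it has two zeros and two ones. The \emph{partner}
of node $i$ in a balanced $\vec u$ is the other node with state $u_i$. Let
$\vec u^{(i)}$ be obtained from $\vec u$ by changing the partner's entry, so that
$i$ disagrees with all three other nodes. Define
\[
  \Psi(\vec u) = \{\, i : \text{$i$ flips on $\vec u$ or on $\vec u^{(i)}$} \,\}
  \supseteq \Phi(\vec u).
\]
If the partner $k$ of $i$ is faulty, then $\vec u$ and $\vec u^{(i)}$ are views of
the same configuration. The two nodes other than $i$ and $k$ flip on
$\vec u^{(i)}$. So if $i \in \Psi(\vec u)$, node $k$ can make all three correct
nodes flip. If also $i \in \Psi(\bar{\vec u})$, it can make them all flip back,
since $k$ is the partner of $i$ in $\bar{\vec u}$ too. This would be a cycle with
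no good configuration.

Hence $\Psi(\vec u)$ and $\Psi(\bar{\vec u})$ are disjoint. There are only four
nodes, so \eqref{eq:flip} gives, for every balanced $\vec u$,
\begin{equation}\label{eq:tight}
  \Phi(\vec u) = \Psi(\vec u), \qquad |\Phi(\vec u)| = 2, \qquad
  \Phi(\bar{\vec u}) = [4] \setminus \Phi(\vec u).
\end{equation}
In particular, $\vec A(\vec u)$ has an even number of ones, and
$\vec A(\bar{\vec u}) = \vec A(\vec u)$.

\medskip\noindent\emph{Step 2: all even splits have the same outcome.}
A fault-free execution cannot stay balanced forever. By parity, some balanced
$\vec q$ therefore has $\vec A(\vec q) \in \{0000, 1111\}$. After exchanging the
names of the two states if necessary, we have
$\vec A(\vec q) = \vec A(\bar{\vec q}) = 1111$.

Fix a node $i$, take $\vec u \in \{\vec q, \bar{\vec q}\}$ with $u_i=0$, and let
the partner of $i$ be faulty. The other two correct nodes stay in state $1$ when
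they see $\vec u$. So $i$ must flip on $\vec u^{(i)}$, or there would be a
constant execution. Thus every node flips on the view in which it is the only
zero. It follows that for \emph{every} balanced $\vec u$, the set $\Psi(\vec u)$
contains both nodes in state~$0$. By \eqref{eq:tight}, exactly these two flip on
$\vec u$, and so $\vec A(\vec u) = 1111$.

\medskip\noindent\emph{Step 3: a cycle.}
Let node $3$ be faulty, and start nodes $0,1,2$ in the configuration $110$. Let
node $1$ see $1101$, and let nodes $0$ and $2$ see $1100$. The successor is $101$.
Now let node $2$ see $1011$, and let nodes $0$ and $1$ see $1010$. The successor
is $110$ again. Repeating these two rounds gives an execution that never
stabilises, a contradiction.
\end{proof}

\begin{remark}
Letting each node output a function of its state does not help. With two states
this function must be a bijection, so we can rename the states by their outputs.
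\end{remark}

\section{Conclusions}

For $2$-counting with one Byzantine node, the three-state algorithm for $n \ge 4$,
the two-state algorithm for $n \ge 6$, and the lower bound for $n=4$ all have
short direct proofs. Beyond this main result, Dolev et al.~\cite{dolev16} report
faster algorithms that use more nodes or more states, and further negative answers
from their solvers. We have not reproved those findings. One of them is that two
states do not suffice for $n=5$, and it would be interesting to know whether the
argument of Section~\ref{sec:lower} extends to that case.

\end{document}
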